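\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1. }}{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\fl}{\operatorname{fl}}
\journal{}

\begin{document}

\begin{frontmatter}

\title{Optimal Rates for Convolutional Neural Networks with Overlapping Pooling: Universality with a Fixed Number of Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine what zero-padding and pooling contribute to one-channel ReLU convolutional networks with short filters and one scalar bias per layer. A network of depth $L$ has $\mathcal O(L)$ parameters, whatever the length $P$ of its feature vectors. For $r$-smooth functions of $d$ variables and $P\geq L$, the optimal approximation rate is exactly $(L^2\log P)^{-r/d}$ with average-pooling and $(L^2\min\{\log P,L\})^{-r/d}$ with max-pooling. If pooling windows may not overlap, it is $L^{-2r/d}$ up to a logarithmic factor. Thus max-pooling reaches $L^{-3r/d}$, which no fully connected ReLU network with as many parameters can do. With average-pooling, a fixed number of layers and parameters is already universal. Least squares over these networks attains the minimax learning rate with no logarithmic loss, even with a number of parameters independent of the sample size.
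\end{abstract}

\end{frontmatter}

\section{Introduction}

Besides the activation function, a deep convolutional neural network (DCNN) uses three operations: convolution, zero-padding and pooling. Only the first has trainable parameters. Approximation theory has mostly used the other two to control the length of feature vectors. This paper shows that they are a source of approximation power, and measures that power.

Let $\sigma(a)=\max\{a,0\}$ and $s\geq2$. For $\vec v\in\mathbb R^n$ and a filter $\vec w=(w_0,\dots,w_s)$, write
\begin{equation}\label{conv}
(\vec w\star\vec v)_j=\sum_{i=0}^s w_iv_{j+i},\qquad j=1,\dots,n-s.
\end{equation}
The zero-padding $\mathcal Z_{p,q}$ puts $p$ zeros before $\vec v$ and $q$ zeros after it. Max-pooling and average-pooling with window $u$ and stride $t$ are given by
\begin{equation}\label{pool}
(\mathcal S^{\max}_{u,t}\vec v)_j=\max_{1\leq i\leq u}v_{(j-1)t+i},\qquad
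(\mathcal S^{\rm avg}_{u,t}\vec v)_j=\frac1u\sum_{i=1}^u v_{(j-1)t+i},
\end{equation}
for all $j\geq1$ with $(j-1)t+u\leq n$. The windows overlap when $u>t$. Starting from $\vec v^{\,0}=x\in\mathbb I^d:=[0,1]^d$, a DCNN of depth $L$ computes
\begin{equation}\label{net}
\vec v^{\,\ell}=\mathcal S_{u_\ell,t_\ell}\,\sigma\big(\vec w^\ell\star\mathcal Z_{p_\ell,q_\ell}\vec v^{\,\ell-1}+b^\ell\mathbf 1\big),\qquad \mathcal N(x)=a_1v^L_1+a_0,
\end{equation}
where $b^\ell,a_0,a_1\in\mathbb R$. It has one channel, no fully connected layer, and $(s+2)L+2$ parameters. Taking $p_\ell=q_\ell=s$ gives the expansive convolution of \cite{zhou2020u}. Taking $u_\ell=1$ gives downsampling as in \cite{zhou2020d}, and $u_\ell=t_\ell$ gives the pooling of \cite{lin2023}. Overlapping pooling has long been used in practice \cite{krizhevsky}.

Zhou \cite{zhou2020u} proved that zero-padded DCNNs become universal as the depth grows. Han, Liu, Lin and Zhou \cite{han2023} asked what zero-padding does, how pooling should be chosen, and when DCNNs outperform deep fully connected networks (DFCNs). Our starting point is the work of Lin \cite{lin2023}. For one schedule of non-overlapping max-pooling with $\mathcal O(L)$ parameters, it shows that $r$-smooth functions are approximated at the rate $L^{-2r/d}$ and learned at the minimax rate, both up to logarithms. Related rates appear in \cite{shen2022cnn,yang2025}.

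These results come from simulating DFCNs of comparable size, so they cannot outperform them. A ReLU architecture with $W$ unshared weights has VC dimension $\mathcal O(W^2)$, and hence error at least of order $W^{-2r/d}$ on $r$-smooth functions \cite{goldberg,yarotsky2017}. DFCNs attain this order; see \cite{yarotsky2020,siegel} and the sharp bounds of \cite{nagler}.

We find the best rate over all paddings, windows and strides. With $\mathcal O(L)$ parameters there are three regimes. Disjoint windows give the exponent $2r/d$, and overlapping max-pooling gives $3r/d$. Overlapping average-pooling makes the error arbitrarily small at a fixed depth. In the last two regimes we also determine the exact dependence on the length of the feature vectors.

\section{Approximation Rates Analysis}

We call the list $\Sigma=(p_\ell,q_\ell,u_\ell,t_\ell)_\ell$ a \emph{structure}. Its \emph{width} is the largest length of a padded vector in \eqref{net}. Let $\Phi_\Sigma^{\max}$ and $\Phi_\Sigma^{\rm avg}$ be the sets of functions \eqref{net} with structure $\Sigma$ and the indicated pooling, as the parameters range over all real values.

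Write $r=r_0+\mu$ with $r_0\in\mathbb N_0$ and $0<\mu\leq1$. Let $Lip_M^{(r,c_0)}$ consist of the $r_0$ times differentiable functions $f:\mathbb I^d\to[-M,M]$ such that
$$
|\partial^\alpha f(x)-\partial^\alpha f(x')|\leq c_0\|x-x'\|_2^\mu\qquad\text{whenever }|\alpha|=r_0.
$$
Put $\dist(\mathbb A,\mathbb B)=\sup_{f\in\mathbb A}\inf_{g\in\mathbb B}\|f-g\|_{L^\infty(\mathbb I^d)}$ and
$$
\mathcal A^{\rm avg}(L,P)=\inf_\Sigma\,\dist\big(Lip_M^{(r,c_0)},\Phi_\Sigma^{\rm avg}\big),
$$
where $\Sigma$ has depth at most $L$ and width at most $P$. Define $\mathcal A^{\max}(L,P)$ in the same way. Let $\mathcal A^{\rm dis}(L,P)$ be the corresponding infimum over both types of pooling, restricted to disjoint windows ($u_\ell\leq t_\ell$ for all $\ell$). The structure is chosen before the target function, so it carries no information about that function.

\begin{theorem}\label{thm:app}
Let $r,c_0,M>0$, $d\geq1$ and $s\geq2$. There are $L_0,C_1,C_2>0$, depending only on these numbers, such that for all $P\geq L\geq L_0$,
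\begin{gather}
C_1(L^2\log P)^{-\frac rd}\leq\mathcal A^{\rm avg}(L,P)\leq C_2(L^2\log P)^{-\frac rd},\label{r-avg}\\
C_1\big(L^2\min\{\log P,L\}\big)^{-\frac rd}\leq\mathcal A^{\max}(L,P)\leq C_2\big(L^2\min\{\log P,L\}\big)^{-\frac rd},\label{r-max}\\
C_1(L^2\log L)^{-\frac rd}\leq\mathcal A^{\rm dis}(L,P)\leq C_2L^{-\frac{2r}d}.\label{r-dis}
\end{gather}
\end{theorem}

By \eqref{r-dis}, no amount of padding improves the exponent found in \cite{lin2023} while the windows are disjoint. We leave a logarithmic gap in this case only. Once windows overlap, DCNNs are strictly better than DFCNs with as many parameters, on a class that has no symmetry or locality to exploit. The gain is logarithmic at width $P=L$. For max-pooling it grows until $\log P$ is of order $L$, and the rate then stays at $L^{-3r/d}$. For average-pooling it never stops growing, which gives the following consequence.

\begin{corollary}\label{cor:univ}
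There are $L_*$ and $C_*$, depending only on $d$ and $s$, and for each $P\geq L_*$ a structure $\Sigma_P$ of depth at most $L_*$ and width at most $P$, such that every $f\in C(\mathbb I^d)$ satisfies
$$
\inf_{g\in\Phi^{\rm avg}_{\Sigma_P}}\|f-g\|_{L^\infty(\mathbb I^d)}\leq C_*\,\Omega\big(f,(\log P)^{-1/d}\big),
$$
where $\Omega(f,\cdot)$ is the modulus of continuity. In particular, DCNNs with at most $L_*$ layers and $(s+2)L_*+2$ parameters are dense in $C(\mathbb I^d)$.
\end{corollary}

Universality with a fixed number of parameters is known for special activation functions \cite{maiorov,yarotsky2021,fan}. It is also known for a ReLU block composed with itself an unbounded number of times \cite{zhang2023}, and nested ReLU networks use a related reuse of subnetworks to exceed the exponent $2r/d$ \cite{nestnet}. In Corollary \ref{cor:univ} the activation is ReLU, the layers are standard, and the depth is fixed as well. We know of no earlier result of this kind.

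The saving concerns parameters and depth. It does not reduce the number of bits or of arithmetic operations, and our networks use large weights and exact real arithmetic. At fixed depth, accuracy $\varepsilon$ takes width $\exp(\Theta(\varepsilon^{-d/r}))$. The lower bound in \eqref{r-avg} shows that this cost is unavoidable.

It has been observed experimentally that zero-padding lets a network detect positions \cite{islam}. Our proofs use padding and pooling to build an exact position code, namely a long arithmetic progression. A number is compared with all its terms at once, and pooling collects the result. In this way a bounded number of layers extracts about $\log P$ binary digits.

\section{Learning Rates Analysis}

Let $D=\{(x_i,y_i)\}_{i=1}^m$ be independent samples from a distribution $\rho$ on $\mathbb I^d\times[-M,M]$, with arbitrary marginal $\rho_X$ and regression function $f_\rho(x)=E[y|x]$. Write
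$$
\mathcal E(f)=\int(f(x)-y)^2d\rho,\qquad\mathcal E_D(f)=\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2,
$$
so that $\mathcal E(f)-\mathcal E(f_\rho)=\|f-f_\rho\|_\rho^2$, where $\|\cdot\|_\rho$ is the norm of $L^2_{\rho_X}$. Let $\pi_M$ denote truncation to $[-M,M]$.

Fix $P\geq L\geq L_0$. Let $\Phi$ be the class constructed for the upper bound in \eqref{r-avg} or in \eqref{r-max}, and put, respectively,
\begin{equation}\label{V}
V=L^2\log P\qquad\text{or}\qquad V=L^2\min\{\log P,L\}.
\end{equation}
Since an empirical minimizer need not exist, let $f_D\in\Phi$ be any estimator with
\begin{equation}\label{erm}
\mathcal E_D(f_D)\leq\inf_{f\in\Phi}\mathcal E_D(f)+\frac1m.
\end{equation}
No constraint or penalty is placed on the parameters. We write $a\sim b$ when $a/b$ lies between two fixed positive constants.

\begin{theorem}\label{thm:learn}
Let $f_\rho\in Lip_M^{(r,c_0)}$, $V\sim m^{\frac d{2r+d}}$ and $0<\delta<1$. With probability at least $1-\delta$,
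$$
\mathcal E(\pi_Mf_D)-\mathcal E(f_\rho)\leq C_3\Big(m^{-\frac{2r}{2r+d}}+\frac{\log(2/\delta)}m\Big),
$$
where $C_3$ is independent of $m,\delta,L,P$ and $\rho$.
\end{theorem}

The order $m^{-2r/(2r+d)}$ is the minimax rate for $r$-smooth regression \cite{stone,gyorfi}. Depth and padding enter Theorem \ref{thm:learn} only through $V$, so one can be exchanged for the other. The extreme choices are as follows.

\begin{corollary}\label{cor:learn}
Use either average-pooling with $L=L_0$ and $\log P\sim m^{\frac d{2r+d}}$, or max-pooling with $L\sim\log P\sim m^{\frac d{6r+3d}}$. Then, with $C_4$ independent of $m$,
$$
\sup_{\rho:\,f_\rho\in Lip_M^{(r,c_0)}}E\,\|\pi_Mf_D-f_\rho\|_\rho^2\leq C_4\,m^{-\frac{2r}{2r+d}}.
$$
\end{corollary}

For comparison, the DCNN estimators of \cite{yang2025} and \cite{lin2023} use about $m^{d/(2r+d)}$ and $m^{d/(4r+2d)}$ parameters, and both lose logarithmic factors. Rates without logarithms are known for DFCNs with bounded weights \cite{ou,nagler}, where the number of parameters is at least of order $m^{d/(4r+2d)}$. With average-pooling, that number does not have to grow with $m$ at all.

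\section{Proofs}

Constants $C$ and those in $\mathcal O(\cdot)$ depend only on $r,c_0,M,s,d$. We write $\{a\}=a-\lfloor a\rfloor$. Our layers use filters with at most three taps. Such a filter fits \eqref{net} after we append zero taps to it and equally many padded zeros on the right. Unless we say otherwise, a layer has no further padding, the filter $(1)$, bias $0$, and $u=t=1$.

Every vector below is a continuous function of $x\in\mathbb I^d$ and is therefore bounded. Constants called large are chosen in terms of these bounds. In every construction, the structure depends only on the stated integer sizes and not on any real coefficient.

The first lemma is Zhou's factorization argument \cite{zhou2020u}.

\begin{lemma}\label{lem:long}
A layer of the form \eqref{net} whose filter has at most $2J+1$ taps can be replaced by $J$ layers with three taps. Only the last of them has a window or stride different from $1$.
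\end{lemma}

\begin{proof}
Composing filters multiplies their generating polynomials, and a real polynomial of degree at most $2J$ is a product of $J$ real polynomials of degree at most two. Pad in the first layer and pool in the last. Give the first $J-1$ layers biases so large that $\sigma$ acts as the identity. Since \eqref{conv} maps constant vectors to constant vectors, the last bias can cancel their effect.
\end{proof}

We split a vector into a short \emph{head}, which depends on $x$, followed by a possibly empty \emph{tail}. A tail is \emph{regular} if it is a segment of a sequence $(\tau_j)_{j\in\mathbb Z}$ that is independent of $x$ and satisfies $\tau_{j+4}=\tau_j+\Delta$ for some $\Delta\neq0$. The next lemma applies a fully connected layer to the head using scalar biases only.

\begin{lemma}\label{lem:dense}
Let $A\in\mathbb R^{k'\times k}$, $\vec c\in\mathbb R^{k'}$ and $t=4k+8$. Each of the following maps can be realized by at most $t(k'+1)$ layers, all with window $1$.
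\begin{itemize}
\item[(i)] A nonnegative vector $\vec h\in\mathbb R^k$ is mapped to $\sigma(A\vec h+\vec c)$.
\item[(ii)] A vector of length $n\geq tk'$ with head $\vec h\in\mathbb R^k$ and a regular tail is mapped to a vector of length $\lfloor n/t\rfloor$ with head $\sigma(A\vec h+\vec c)$. Its tail is any prescribed nonnegative arithmetic progression, possibly zero.
\end{itemize}
The width is at most $n+tk'+s$, where $n=tk'$ in (i).
\end{lemma}

\begin{proof}
We start with (ii). Cut the input $(\vec h,\tau_{k+1},\dots,\tau_n)$ into blocks $X_1,X_2,\ldots\in\mathbb R^t$, and put $X_i=0$ for $i\leq0$. Let $\vec\tau=(\tau_1,\dots,\tau_t)$, $\vec h'=\vec h-(\tau_1,\dots,\tau_k)$ and $\Delta'=t\Delta/4$. Then
$$
X_1=(\vec h',0)+\vec\tau,\qquad X_i=\vec\tau+(i-1)\Delta'\mathbf 1\quad(i\geq2).
$$
Pad $tk'$ zeros on the left, and apply the filter $(U_{k'+1},\dots,U_1)$ with blocks $U_l\in\mathbb R^t$ and stride $t$. Before $\sigma$ is applied, the retained entries are
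$$
y_i=\sum_{l=1}^{k'+1}U_l\cdot X_{i+1-l},\qquad1\leq i\leq\lfloor n/t\rfloor.
$$
Let the first $k$ entries of $U_l$ be the $l$-th row of $A$, or zeros if $l=k'+1$. Since $\tau_{k+1}\neq\tau_{k+5}$, the entries $k+1$ and $k+5$ of $U_l$ can give $\alpha_l=U_l\cdot\vec\tau$ and $\alpha'_l=U_l\cdot\mathbf 1$ any values we like. Take $\alpha_l'=0$ for $l\leq k'$. Then
$$
y_i=\begin{cases}
(A\vec h')_i+\alpha_1+\dots+\alpha_i,& i\leq k',\\
\alpha_1+\dots+\alpha_{k'+1}+(i-k'-1)\Delta'\alpha'_{k'+1},& i>k'.
\end{cases}
$$
The free numbers $\alpha_1,\dots,\alpha_{k'+1},\alpha'_{k'+1}$ produce the required $\vec c$ and the required tail. Lemma \ref{lem:long} finishes (ii).

For (i), one layer pads on the right to length $tk'$ and adds the bias $1$. This gives the head $\vec h+\mathbf 1$ and the tail $\tau\equiv1$. The same computation applies with $\Delta'=0$. Now only the $\alpha_l$ must be prescribed, and entry $k+1$ of $U_l$ suffices for that.
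\end{proof}

We describe networks by \emph{programs}. A program has $\omega=\mathcal O(1)$ real registers $\vec z$, initially $(x,0,\dots,0)$. It executes a fixed list of instructions, each of which overwrites one register, and then outputs $z_1$. A \emph{basic} instruction writes an affine function of $\vec z$, or $\sigma$ of such a function. We say that a head \emph{encodes} $\vec z$ if $\vec z$ is a fixed affine function of it.

From a head that encodes $\vec z$, Lemma \ref{lem:dense} produces any head consisting of nonnegative affine functions of $\vec z$ and ReLUs of affine functions of $\vec z$. Carrying the registers with large positive offsets, we can therefore execute a basic instruction, or deliver the output, in $\mathcal O(1)$ layers.

Average-pooling supplies one more instruction, namely
$$
Q(a,a')=\sum_{j=0}^\infty\sigma(a-ja').
$$

\begin{lemma}\label{lem:avg}
Let $B\in\mathbb N$. Consider a program with $T$ instructions, each of which is basic or applies $Q$ to registers $a\in[0,B]$ and $a'\in[1,B]$. Its output is computed by a DCNN with average-pooling, depth $\mathcal O(T)$ and width $\mathcal O(B)$.
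\end{lemma}

\begin{proof}
It suffices to execute one instruction $Q$. Put $k=\omega+2$ and $n=B+2k$. Define
\begin{gather*}
y_j=z_{j-1}+(k-j)H\quad(2\leq j\leq k-1),\qquad y_j=a'\quad(j\geq k),\\
y_1=H_1-a-(y_2+\dots+y_{k-1}),\qquad y_0=H_0.
\end{gather*}
If $H$, then $H_1$, then $H_0$ are chosen large, the sequence $(y_j)$ is positive and nonincreasing. Produce $(y_{j-1}-y_j)_{j=1}^k$ by Lemma \ref{lem:dense}(i), and apply four layers.
\begin{enumerate}
\item Pad $n-1$ zeros on the left and $n-k$ on the right, and average with window $n$. The result is $((H_0-y_j)/n)_{j=1}^n$.
\item Apply the filter $(-n)$ and the bias $H_0$. The result is $(y_j)_{j=1}^n$.
\item Pad $n-1$ zeros on the left and average with window $n$. The result is $((y_1+\dots+y_j)/n)_{j=1}^n$.
\item Apply the filter $(-n)$ and the bias $H_1$, and average with window $n-k+1$.
\end{enumerate}
In the fourth layer, the vector $\vec v$ after $\sigma$ and before pooling satisfies
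$$
v_j=a+\sum_{i=j+1}^{k-1}y_i\quad(j\leq k-1),\qquad v_{k-1+i}=\sigma(a-ia')\quad(i\geq0).
$$
Hence $v_j=0$ for $j\geq k-1+B$. Up to the factor $n-k+1$, the output is therefore $(S_j)_{j=1}^k$ with $S_j=\sum_{i\geq j}v_i$. We have $S_{k-1}=Q(a,a')$, and $S_j-2S_{j+1}+S_{j+2}=y_{j+1}$ for $1\leq j\leq k-2$. So the output encodes $(\vec z,Q(a,a'))$.
\end{proof}

Max-pooling cannot form a long progression in one step. Instead we refine a staircase, doubling its number of steps with every two layers.

\begin{lemma}\label{lem:stair}
Let $\ell\geq8$ be a power of two and let $H$ be large. Consider the vector with head $(H^{\omega+1-j}+z_j)_{j=1}^\omega$ and a tail of at most $\ell$ zeros. Then $\mathcal O(\log\ell)$ layers with max-pooling and width $\mathcal O(\ell)$ map it to a vector whose head encodes $\vec z$ and whose tail is regular, of length between $\ell$ and $4\ell$.
\end{lemma}

\begin{proof}
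Four layers with right padding and bias $1$ turn the tail into four constant runs of length $\ell$, with values $4,3,2,1$. From here on we do not pad. An output entry then depends only on input entries at or to the right of its position. Thus the tail evolves independently of the head, and we may compute it on a two-sided extension. We choose biases independent of $H$ that keep the tail positive. They only add constants, and we omit them from the computation.

Call $j\mapsto\alpha-\alpha'\lfloor(j-j_0)/n\rfloor$, with $\alpha'>0$, an $n$-staircase. The tail is now a segment of an $\ell$-staircase. We claim that for even $n\geq8$, two layers turn an $n$-staircase into an $n/2$-staircase. Normalize it to $v_j=-\lfloor j/n\rfloor$. Both filters below sum to one, so the relation $v_{j+n}=v_j-1$ is preserved and we need to follow only one period.

The first layer has the filter $(\frac32,-\frac12)$, which gives $0$ for $0\leq j\leq n-2$ and $\frac12$ at $j=n-1$. Max-pooling with window $n/2+1$ then gives
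$$
0\quad(0\leq j\leq n/2-2),\qquad\tfrac12\quad(n/2-1\leq j\leq n-1).
$$
The second layer has the filter $(\frac12,-\frac32,2)$, which gives
$$
\begin{array}{c|cccccc}
j&-2&-1&0,\dots,\frac n2-4&\frac n2-3&\frac n2-2&\frac n2-1,\dots,n-3\\[2pt]\hline
\rule{0pt}{13pt}\text{value}&-\frac32&\frac34&0&1&\frac14&\frac12
\end{array}
$$
Max-pooling with window $n/2$ then gives $1$ for $-2\leq j\leq n/2-3$ and $\frac12$ for $n/2-2\leq j\leq n-3$. This is an $n/2$-staircase, as claimed.

Apply the claim for $n=\ell,\ell/2,\dots,8$. The result is a $4$-staircase, which is regular. Each round shortens the tail by $n+2\leq5n/4$, so the total loss is less than $3\ell$.

It remains to follow the head. Both filters have a positive first tap. By induction over the layers, the $j$-th head entry is $cH^{\omega+1-j}(1+o(1))$ as $H\to\infty$, where $c>0$ depends on the layer. For large $H$ it is positive and exceeds every entry to its right, so neither $\sigma$ nor pooling changes it. The head thus undergoes triangular affine maps with nonzero diagonal, and it still encodes $\vec z$.
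\end{proof}

For $\beta\in\mathbb N$ and $B=2^{\beta+2}$, a \emph{digit instruction} applies a continuous function $\fl$ such that
\begin{equation}\label{fl}
\fl(a)=\lfloor a\rfloor\qquad\text{if }a\in[0,B]\text{ and }\{a\}\leq\tfrac14.
\end{equation}

\begin{lemma}\label{lem:max}
For given $\omega$ and $\beta$ there is a function $\fl$ satisfying \eqref{fl} with the following property. The output of any program with $T$ basic or digit instructions is computed by a DCNN with max-pooling, depth $\mathcal O(T+\beta)$ and width $2^{\mathcal O(\beta)}$.
\end{lemma}

\begin{proof}
Using an extra register and basic instructions, we clip the argument $a$ of each digit instruction to $[0,B]$. Put $k=\omega+4$. Define increasing integers $e_1,\dots,e_k$ by
$$
e_1=1,\qquad e_2=2,\qquad e_i-2e_{i+1}+e_{i+2}=k-1-i\quad(1\leq i\leq k-2).
$$
Let $K=4e_kB$ and
$$
g_j=\max\{a,j\}+K\sigma(1-|j-a|),\qquad G(a)=\max_{0\leq j\leq B}g_j.
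$$
If $\{a\}\leq\frac14$, then $g_{\lfloor a\rfloor}=a+K(1-\{a\})\geq3K/4$, while the other $g_j$ with $j\leq B$ are at most $B+K/4$. Hence $\fl(a)=a-1+(G(a)-a)/K$ satisfies \eqref{fl}.

\emph{One digit instruction.} Suppose that the head encodes $\vec z$ and the tail is regular. By Lemma \ref{lem:dense}(ii), with $H$ large, produce the increasing head
$$
\vec h=H(e_1,\dots,e_k)+(0,0,0,z_1,\dots,z_\omega,a)
$$
and the tail $He_k,He_k+1,He_k+2,\dots$. Let $n$ be the total length. We apply three layers.

The first pads $n-1$ zeros on the left and pools with window $n$, so it takes running maxima. The head is unchanged, and position $k+1+j$ now holds $He_k+\max\{a,j\}$ for $j\geq-1$.

The second has the filter $(K,1-2K,K)$ and the bias $-He_k$. Let $\vec y$ be the result after $\sigma$. The second difference of $j\mapsto\max\{a,j\}$ is $\sigma(1-|j-a|)$, so
$$
y_{k+j}=g_j\quad(j\geq0),\qquad y_{k-1}=\sigma\big(a-K(h_k-h_{k-1})\big)\leq a.
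$$
For $i\leq k-2$, the entry $y_i$ equals $H(e_{i+1}-e_k+K(k-1-i))$ plus a term independent of $H$. These coefficients of $H$ are positive and strictly decreasing in $i$, because $K>e_k$. Now pool with window $B+2$. The entries $y_1,\dots,y_{k-2}$ are unchanged, and position $k-1$ receives $G(a)\leq2K$. Position $k+j$ receives a value at most $2K$ if $0\leq j\leq B$, and the value $j+B+1$ if $j>B$.

The third has the filter $(\frac12,\frac12)$ and pools with window $2K+2$. For large $H$ the first $k-2$ entries again dominate everything to their right. They equal
\begin{equation}\label{newhead}
\frac{y_1+y_2}2,\ \dots,\ \frac{y_{k-3}+y_{k-2}}2,\ \frac{y_{k-2}+G(a)}2.
\end{equation}
For $i\geq0$, the window starting at position $k-1+i$ has its maximum $i+2K+B+\frac32$ at its last entry. So \eqref{newhead} is followed by a regular tail.

Since $y_1$ is a constant, \eqref{newhead} determines $y_2,\dots,y_{k-2}$ and $G(a)$ affinely. As $h_1,h_2,h_3$ are constants and $K\neq0$, the numbers $y_2,\dots,y_{k-2}$ in turn determine $h_4,\dots,h_k$ affinely. Thus \eqref{newhead} encodes $(\vec z,\fl(a))$. The three layers shorten the vector by $\mathcal O(B)$.

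\emph{The whole program.} Each instruction takes $\mathcal O(1)$ layers, leaves a regular tail, and reduces a length $n$ to no less than $n/C-CB$. Therefore some power of two $\ell=2^{\mathcal O(\beta)}$ is large enough that a regular tail of length at least $\ell$ lasts for $\beta+1$ instructions.

Split the program into $\lceil T/\beta\rceil$ groups of at most $\beta$ instructions. Before each group, build a new tail by Lemma \ref{lem:stair} in $\mathcal O(\beta)$ layers. For the first group, the input of that lemma comes from Lemma \ref{lem:dense}(i). For later groups it comes from Lemma \ref{lem:dense}(ii) with the zero tail, whose length is at most $(4\ell+\omega)/12\leq\ell$. Every group costs $\mathcal O(\beta)$ layers, and the width is $\mathcal O(\ell)$.
\end{proof}

We now turn to the programs. Put $\eta=1/(2d+1)$. A \emph{$\gamma$-bit arithmetic instruction} applies a continuous function of two registers that does one of the following:
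\begin{itemize}
\item it returns $aa'$ whenever $a,a'$ are integers in $[0,2^\gamma)$;
\item it returns $\lfloor a/a'\rfloor$ whenever $a'$ is an integer in $[1,2^\gamma)$, $a\in[0,2^\gamma)$ and $\{a\}\leq1-\eta$.
\end{itemize}
Remainders can be computed from these. The next two lemmas hold whatever the digit and arithmetic instructions return on other arguments. The first combines digit extraction \cite{bartlett1998} with G\"odel's coding of sequences by remainders \cite{godel}. The Chinese remainder theorem was also used for fixed-size networks in \cite{fan}.

\begin{lemma}\label{lem:table}
Let $N,\beta\in\mathbb N$ and $U=N^2\beta\geq2$. Let $\lambda$ be an integer with $\log_2U\leq\lambda=\mathcal O(\log U)$. For any table of $I=\mathcal O(U/\lambda)$ integers $T_0,\dots,T_{I-1}\in[0,2^\lambda)$, the map $i\mapsto T_i$ is computed by $\mathcal O(N)$ basic and digit instructions and $\mathcal O(1)$ arithmetic instructions on $\mathcal O(\beta+\lambda)$ bits. The entries of the table affect only real coefficients of basic instructions.
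\end{lemma}

\begin{proof}
Let $J=\lceil\sqrt{\beta/\lambda}\rceil$, so that $\beta\leq J^2\lambda\leq2(\beta+\lambda)$ and $J\leq2^\lambda$. Put
$$
F=J!\,2^{J\lambda},\qquad n_j=1+(j+1)F\quad(0\leq j<J).
$$
A prime dividing $n_j$ and $n_{j'}$, with $j\neq j'$, divides $(j-j')F$ and hence $F$, which is impossible. So the $n_j$ are pairwise coprime. They also satisfy $2^{J\lambda}<n_j\leq2^{4J\lambda}$.

Extend the table by zeros, and write $i=(i_2J+i_1)J+i_0$ with $0\leq i_0,i_1<J$. By the Chinese remainder theorem there are integers $A_{i_2},E\in[0,2^{4J^2\lambda})$ such that, for all $0\leq j<J$,
$$
A_{i_2}\bmod n_j=\sum_{l=0}^{J-1}T_{(i_2J+j)J+l}\,2^{\lambda l},\qquad E\bmod n_j=2^{\lambda j}.
$$
Then
$$
T_i=\left\lfloor\frac{A_{i_2}\bmod n_{i_1}}{E\bmod n_{i_0}}\right\rfloor\bmod2^\lambda.
$$
Since $n_j$ is affine in $j$, this takes $\mathcal O(1)$ instructions once the \emph{record} $A_{i_2}$ is known.

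A record has $g=\lceil4J^2\lambda/\beta\rceil\leq5J^2\lambda/\beta$ digits in base $2^\beta$, and $g=\mathcal O(1+\lambda/\beta)=\mathcal O(N)$. All records together have at most $(I/J^2+1)g=\mathcal O(N^2)$ digits. Arrange them in rows of $\lceil N/g\rceil$ records. There are $\mathcal O(N)$ rows, each with $\mathcal O(N)$ digits. Represent row $l$, with digits $\epsilon_1,\epsilon_2,\dots$, by
$$
\xi_l=\sum_j\epsilon_jB^{-j}<\tfrac14,\qquad B=2^{\beta+2}.
$$
One division gives the row $\iota$ of $A_{i_2}$ and its place $\iota'$ in that row. Compute $\xi=\sum_l\xi_l\,\sigma(1-|\iota-l|)=\xi_\iota$ by $\mathcal O(N)$ basic instructions. Repeating
$$
\epsilon\leftarrow\fl(B\xi),\qquad\xi\leftarrow B\xi-\epsilon
$$
yields the digits one after another, by \eqref{fl}. If the current digit has weight $2^{\beta j}$ in the record at place $l$, add $2^{\beta j}\sigma(\epsilon-B|\iota'-l|)$ to an accumulator that starts at zero. After $\mathcal O(N)$ instructions the accumulator holds $A_{i_2}$.
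\end{proof}

To avoid logarithmic losses at fixed depth, we need a description of $f$ that has optimal length and can be read with a bounded number of lookups. We adapt the cache of local profiles from \cite{yarotsky2017}. Inputs near grid boundaries are handled by a median, as in \cite{lu,nagler}.

\begin{lemma}\label{lem:program}
Let $N,\beta\in\mathbb N$ and $U=N^2\beta$. Every $f\in Lip_M^{(r,c_0)}$ is approximated uniformly within $CU^{-r/d}$ by a program with $\mathcal O(N)$ basic and digit instructions and $\mathcal O(1)$ arithmetic instructions on $\gamma=\mathcal O(\beta+\log N)$ bits. Only real coefficients of basic instructions depend on $f$.
\end{lemma}

\begin{proof}
We may assume that $U$ is large. Functions in $Lip_M^{(r,c_0)}$ have uniformly bounded derivatives up to order $r_0$, and are uniformly H\"older continuous with exponent $r'=\min\{r,1\}$. Choose $\kappa\in\mathbb N$ with $2^{\kappa d}\sim U/\log U$. For $\mathbf j\in\{0,\dots,2^\kappa-1\}^d$, Taylor's formula gives
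\begin{equation}\label{taylor}
f\big(2^{-\kappa}(\mathbf j+y)\big)=p_{\mathbf j}(y)+2^{-\kappa r}g_{\mathbf j}(y),\qquad y\in\mathbb I^d.
\end{equation}
Here $p_{\mathbf j}$ is a polynomial of degree at most $r_0$ with coefficients in $[-C,C]$, and $g_{\mathbf j}\in Lip_C^{(r,c_0)}$.

By the Kolmogorov--Tikhomirov theorem \cite{kolmogorov}, $Lip_C^{(r,c_0)}$ contains an $\varepsilon$-net in the uniform norm with $\exp(\mathcal O(\varepsilon^{-d/r}))$ elements. Take $\varepsilon\sim(\log U)^{-r/d}$ such that the net has at most $\sqrt U$ elements. Then $2^{-\kappa r}\varepsilon\leq CU^{-r/d}$. Choose integers $\kappa'=\mathcal O(\log\log U)$ and $\lambda=\mathcal O(\log U)$ with
$$
2^{-\kappa'r'}\leq\varepsilon,\qquad2^{-\lambda r'}\leq U^{-r/d},\qquad\lambda\geq\max\{\log_2U,\kappa+\kappa'\}.
$$
We store a number in $[-C,C]$, with error $\mathcal O(2^{-\lambda})$, as an affine function of an integer in $[0,2^\lambda)$. For each $\mathbf j$, our table holds the coefficients of $p_{\mathbf j}$ and the index of a net element within $\varepsilon$ of $g_{\mathbf j}$. For each net element, it holds the values on the grid of mesh $2^{-\kappa'}$. The number of entries is
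$$
\mathcal O\big(2^{\kappa d}+\sqrt U\,2^{\kappa'd}\big)=\mathcal O(U/\lambda).
$$

Let $\mathbf k\in\{0,\dots,2^\lambda-1\}^d$ and write $2^{-\lambda}\mathbf k=2^{-\kappa}(\mathbf j+y)$ with $y\in[0,1)^d$. Divisions give the integer vectors $\mathbf j$, $2^{\lambda-\kappa}y$ and $\lfloor2^{\kappa'}y\rfloor$. Look up the coefficients of $p_{\mathbf j}$, and evaluate it at $y$ using integer multiplications. Look up the index of the net element, and then its value at $2^{-\kappa'}\lfloor2^{\kappa'}y\rfloor$. By \eqref{taylor} we obtain $f(2^{-\lambda}\mathbf k)$ within $CU^{-r/d}$. This uses Lemma \ref{lem:table} a bounded number of times, and $\mathcal O(1)$ further instructions on $\mathcal O(\lambda)$ bits.

Given $x\in\mathbb I^d$, run this procedure for $i=0,\dots,2d$ on
$$
\mathbf k^i=\lfloor(2^\lambda-1)x+i\eta\mathbf 1\rfloor,
$$
where each floor is computed as a division by $1$. Note that $\|2^{-\lambda}\mathbf k^i-x\|_\infty\leq2^{1-\lambda}$. For each coordinate, the fractional part exceeds $1-\eta$ for at most one $i$. Hence at least $d+1$ of the $2d+1$ runs return $f(x)$ within $CU^{-r/d}$, and so does the median of all the results. The median takes $\mathcal O(1)$ basic instructions.
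\end{proof}

The lower bounds rest on the following count, which uses the method of \cite{bartlett1998,bartlett2019}. Define $V$ by \eqref{V} for average-pooling and max-pooling, and put $V=L^2\log L$ for disjoint windows. If $P\geq L\geq3$, then $V/L^2\geq\log L$ in all three cases, and therefore
\begin{equation}\label{logV}
L^2\log V\leq3V.
\end{equation}

\begin{lemma}\label{lem:count}
Fix a structure of depth at most $L$ and width at most $P$, where $P\geq L\geq3$. Let $(x_i,y_i)\in\mathbb I^d\times\mathbb R$ for $i=1,\dots,n$. As the parameters vary, $(\operatorname{sign}(\mathcal N(x_i)-y_i))_{i=1}^n$ takes at most $\exp(C(V+L^2\log n))$ values.
\end{lemma}

\begin{proof}
Regard the entries of each vector as functions of the input and the parameters. Let $R$ be the largest number of distinct functions among the arguments of $\sigma$ in one layer. We first show that $L^2\log R\leq CV$. Since $R\leq P$, this is clear for average-pooling.

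Call $j$ a \emph{break} if entries $j$ and $j+1$ are different functions. Padding adds at most two breaks, and the scalar bias and $\sigma$ add none. After a convolution, $j$ can be a break only if one of $j,\dots,j+s$ was.

For max-pooling with stride $1$, the windows starting at $j$ and $j+1$ contain the same set of functions unless $j$ or $j+u-1$ is a break. So the number of breaks at most doubles, and a larger stride cannot increase it. Thus $R\leq\min\{P,C^L\}$ for max-pooling.

For disjoint windows of either type, output position $i$ can be a break only if some input break $j$ satisfies $|i-j/t|<1$. An interval of breaks therefore grows by at most $s$ under convolution and by at most $1$ under pooling. After $\ell$ layers, the breaks lie in at most $2\ell+1$ intervals of length at most $d+(s+1)\ell$. Thus $R\leq CL^2$.

Let $W=(s+2)L+2$. We use Warren's bound in the form given in \cite{goldberg}: $K\geq W$ polynomials of degree at most $D$ in $W$ variables have at most $(8eDK/W)^W$ sign vectors in $\{-1,0,1\}^K$.

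Suppose that on some cell of a partition of the parameter space, all entries of $\vec v^{\,\ell-1}$ at $x_1,\dots,x_n$ are polynomials of degree at most $\ell-1$. Subdivide the cell by the signs of the arguments of $\sigma$ in layer $\ell$ and of their pairwise differences at each $x_i$. These are at most $nR^2$ polynomials of degree at most $\ell$. On each new cell, the entries of $\vec v^{\,\ell}$ are polynomials of degree at most $\ell$, for either type of pooling. A last subdivision fixes the signs of $\mathcal N(x_i)-y_i$. The number of cells is at most $(8e(L+1)nR^2)^{W(L+1)}$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:app}]
For the upper bounds, we first realize the arithmetic instructions in two ways. The function $\chi(a)=(\sigma(a+\eta)-\sigma(a))/\eta$ equals $1$ for $a\geq0$ and $0$ for $a\leq-\eta$.

The first way uses $\mathcal O(\gamma)$ basic instructions. For $i=\gamma-1,\dots,0$, set
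$$
\epsilon_i=\chi(a-2^ia'),\qquad a\leftarrow a-2^i\sigma\big(a'-2^\gamma(1-\epsilon_i)\big).
$$
On admissible arguments this is long division, and accumulating $\sum_i2^i\epsilon_i$ gives the quotient. To multiply, divide $a$ by $1$ to generate its binary digits $\epsilon_i$, and accumulate $\sum_i2^i\sigma(a'-2^\gamma(1-\epsilon_i))$.

The second way uses $\mathcal O(1)$ instructions, including $Q$. On admissible arguments,
\begin{gather}
\lfloor a/a'\rfloor=\sum_{j\geq0}\chi(a-ja')-1=\frac{Q(a+\eta,a')-Q(a,a')}\eta-1,\label{div}\\
aa'=Q(a+a',1)-Q(a,1)-Q(a',1).\label{mul}
\end{gather}
The second identity holds because $Q(a,1)=a(a+1)/2$ for $a\in\mathbb N_0$. We clip all arguments of $Q$ to the ranges in Lemma \ref{lem:avg}, with a bound large enough that admissible arguments are unaffected. Since $\frac14\leq1-\eta$, division by $1$ on $\beta+3$ bits is a digit instruction.

Now take the program of Lemma \ref{lem:program} with $N=\lfloor cL\rfloor$, where $c>0$ is a small constant, and choose $\beta$ as follows.

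\emph{Average-pooling.} Let $\beta=\lfloor c\log P\rfloor$, and realize the digit instructions by \eqref{div}. If $\beta\leq N$, then $\gamma=\mathcal O(N)$ and we realize arithmetic in the first way. If $\beta>N$, then $\gamma=\mathcal O(\beta)$ and we use \eqref{div} and \eqref{mul}. In both cases Lemma \ref{lem:avg} gives depth $\mathcal O(N)$ and width $2^{\mathcal O(\beta)}$.

\emph{Max-pooling.} Let $\beta=\lfloor c\min\{\log P,L\}\rfloor\leq N$, and realize arithmetic in the first way. Lemma \ref{lem:max} gives depth $\mathcal O(N)$ and width $2^{\mathcal O(\beta)}$.

\emph{Disjoint windows.} Let $\beta=1$, and realize both digit and arithmetic instructions in the first way. Lemma \ref{lem:dense}(i) gives depth $\mathcal O(N)$ and width $\mathcal O(1)$, with all windows equal to $1$.

The implied constants do not depend on $c$. If $c$ is small and $L_0$ is then chosen large, we have $N,\beta\geq1$, depth at most $L$, and width at most $P$. The structures do not depend on $f$, and the error is at most $C(N^2\beta)^{-r/d}$. This proves the three upper bounds.

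For the lower bounds, fix a smooth function $\varphi$ with compact support in $(0,1)^d$ that equals $1$ at the center. There is $c'>0$ such that, for every $\nu\in\mathbb N$ and every choice of signs,
$$
c'\nu^{-r}\sum_{\mathbf j\in\{0,\dots,\nu-1\}^d}\pm\varphi(\nu x-\mathbf j)\in Lip_M^{(r,c_0)}.
$$
Suppose that a structure approximates $Lip_M^{(r,c_0)}$ with error less than $c'\nu^{-r}$. Its networks then realize all $2^n$ choices of signs at the $n=\nu^d$ centers of the small cubes. Lemma \ref{lem:count} and \eqref{logV} give, for $n\geq V$,
$$
n\log2\leq C\big(4V+V\log(n/V)\big).
$$
This fails once $n/V$ exceeds a constant. Hence the error is at least $c'\nu^{-r}$ for some $\nu=\mathcal O(V^{1/d})$, which proves the three lower bounds.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:univ}]
Use the structures constructed for \eqref{r-avg} with $r=c_0=1$, $M=\sqrt d$ and $L=L_*:=L_0$. We may assume that $f$ is not constant. Put $\varepsilon=(\log P)^{-1/d}$ and $A=\Omega(f,\varepsilon)/\varepsilon$. The function
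$$
g(x)=\min_{y\in\mathbb I^d}\big(f(y)+A\|x-y\|_2\big)
$$
is $A$-Lipschitz. Since $f(x)-f(y)\leq A\varepsilon+A\|x-y\|_2$, it satisfies $0\leq f-g\leq A\varepsilon$. Moreover, $(g-g(0))/A\in Lip_{\sqrt d}^{(1,1)}$, so a network approximates this function within $C\varepsilon$. After rescaling $a_1$ and adjusting $a_0$, we approximate $f$ within $(C+1)A\varepsilon$.
\end{proof}

For the learning rates we use the following inequality, which is \cite[Theorem 11.4]{gyorfi} with $\epsilon=1/2$.

\begin{lemma}\label{lem:conc}
Let $M_1=\max\{M,1\}$ and $\alpha,\alpha'>0$. Let $\mathcal F$ be a class of functions bounded by $M_1$. Suppose that on any $m$ points, $\mathcal F$ has a cover of radius $\alpha'/(40M_1)$ in the empirical $L^1$ norm with at most $K$ elements. Then, with probability at least $1-14K\exp(-\alpha m/(2568M_1^4))$, all $f\in\mathcal F$ satisfy
$$
\mathcal E(f)-\mathcal E(f_\rho)\leq2\big(\mathcal E_D(f)-\mathcal E_D(f_\rho)\big)+\alpha+\alpha'.
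$$
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:learn}]
In this proof, constants may also depend on those in $V\sim m^{d/(2r+d)}$. Given $x_1,\dots,x_m$, apply Lemma \ref{lem:count} to the $\mathcal O(m^2)$ pairs $(x_i,j/(2m))$ with $j\in\mathbb Z$ and $|j|\leq2mM+1$. If two networks have the same sign vector, their truncations differ by at most $1/(2m)$ at every $x_i$. So $\pi_M\Phi$ has an empirical cover of radius $1/m$ whose size $K$ satisfies
$$
\log K\leq C(V+L^2\log m)\leq CV.
$$
The last step uses $\log m\leq C\log V$ and \eqref{logV}. It is the reason why no logarithm appears in the rate.

Apply Lemma \ref{lem:conc} with $\alpha'=40M_1/m$ and $\alpha=2568M_1^4\log(28K/\delta)/m$. With probability at least $1-\delta/2$,
\begin{equation}\label{sample}
\mathcal E(\pi_Mf_D)-\mathcal E(f_\rho)\leq2\big(\mathcal E_D(\pi_Mf_D)-\mathcal E_D(f_\rho)\big)+C\,\frac{V+\log(2/\delta)}m.
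\end{equation}
By the choice of $\Phi$, there is $f^0\in\Phi$, independent of $D$, with $\|f^0-f_\rho\|_{L^\infty}\leq\varepsilon:=CV^{-r/d}$. Since $|y_i|\leq M$, \eqref{erm} gives
$$
\mathcal E_D(\pi_Mf_D)\leq\mathcal E_D(f_D)\leq\mathcal E_D(f^0)+\frac1m.
$$
The random variable $(f^0(x)-y)^2-(f_\rho(x)-y)^2$ has mean at most $\varepsilon^2$ and absolute value at most $C\varepsilon$. By Hoeffding's inequality, with probability at least $1-\delta/2$,
$$
\mathcal E_D(f^0)-\mathcal E_D(f_\rho)\leq\varepsilon^2+C\varepsilon\sqrt{\frac{\log(2/\delta)}m}\leq C\Big(\varepsilon^2+\frac{\log(2/\delta)}m\Big).
$$
Substituting both bounds into \eqref{sample}, we obtain, with probability at least $1-\delta$,
$$
\mathcal E(\pi_Mf_D)-\mathcal E(f_\rho)\leq C\Big(V^{-\frac{2r}d}+\frac Vm+\frac{\log(2/\delta)}m\Big).
$$
The first two terms are both of order $m^{-2r/(2r+d)}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:learn}]
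Both choices give $V\sim m^{d/(2r+d)}$. By Theorem \ref{thm:learn}, for every $\tau>0$ the quantity $\|\pi_Mf_D-f_\rho\|_\rho^2$ exceeds $C_3(m^{-2r/(2r+d)}+\tau/m)$ with probability at most $2e^{-\tau}$. Integrating over $\tau$ gives the claim with $C_4=3C_3$.
\end{proof}

\end{document}
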